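# A Square-Root Threshold for Regularized TD Policy Mirror Descent with Time-Varying Critic Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Li, Sun and Wei proved that regularized policy mirror descent (PMD) with one weighted temporal-difference (TD) update per policy step converges linearly for every actor stepsize and initial critic, provided the diagonal weight matrix is fixed. We determine how much the weights may vary in time. If they stay in $[\alpha/(1+\delta),\alpha]$ and the discount factor is $\gamma$, the largest tolerable $\delta$ has order
$$(1-\gamma)+\sqrt{(1-\gamma)(1-\alpha)}.$$
Below a small multiple of this quantity, convergence remains linear for general convex mirror maps, even under adversarial weights. Above a large multiple, every strongly convex mirror map on two actions admits a periodic trajectory whose value gap never falls below $1/(10(1-\gamma))$. This happens on a deterministic cycle whose transitions ignore the action, and for negative entropy the trajectory can be made attracting. Damping the critic therefore raises the tolerance from order $1-\gamma$ to order $\sqrt{1-\gamma}$. The convergence proof uses an inequality over time windows of every length, and the counterexample is a traveling wave.

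## 1 Introduction

Policy mirror descent is a standard method for regularized Markov decision processes (MDPs), and it converges linearly when each policy is evaluated exactly [Lan, 2023]. TD–PMD replaces exact evaluation by a single Bellman step. Its unregularized form was analyzed by Liu et al. [2025] and, under Markov data, by Li et al. [2026].

Chen et al. [2026] treat the regularized method with the critic update $Q^{k+1}=Q^k+W(\mathcal F^{\pi_{k+1}}Q^k-Q^k)$. They obtain linear convergence for every diagonal $0<W\le I$, every constant actor stepsize and every initial critic. Their potential function is weighted by $W^{-1}$, and their Bellman-violation estimate is weighted by $W$. Both devices need the same matrix at every iteration. In applications, $W$ represents visitation frequencies or coordinate-wise learning rates, which often change.

Earlier work points in both directions. Asynchronous Q-value iteration tolerates very irregular updates [Tsitsiklis, 1994]. Asynchronous modified policy iteration, in contrast, can cycle unless its initialization satisfies a one-sided Bellman inequality [Williams and Baird, 1993; Bertsekas and Yu, 2012]. Those examples are the closest predecessors of ours, but they skip evaluations and policy improvements according to an unfavorable schedule. Here every state receives a mirror step, and every critic coordinate receives almost the same weight, at every iteration. Y. Chen [2026] finds cycles for Monte Carlo optimistic policy iteration under fixed nonuniform frequencies, a regime in which TD–PMD converges. Hamza and Chen [2026] prove convergence of a single-loop actor–critic method with a fixed behavior policy and a small stepsize ratio. These results leave open the following question:

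> *How large a fluctuation of the critic weights can TD–PMD absorb while still converging for every actor stepsize and every initialization?*

We answer it up to constant factors. Table 1 places the two contributions in context.

- **Linear convergence under square-root fluctuations.** The Bellman-violation argument extends directly to relative fluctuations of order $1-\gamma$. We show that a damped critic tolerates order $\sqrt{1-\gamma}$. The result holds around any diagonal $W$, at the cost of the square root of a logarithm of its condition number.
- **Matching periodic trajectories.** For every strongly convex mirror map on two actions and every amount of damping, a constant multiple of this fluctuation sustains a value gap of order $(1-\gamma)^{-1}$ forever.

**Table 1.** Results for exact updates and arbitrary initialization, with $\delta_\star=(1-\gamma)+\sqrt{(1-\gamma)(1-\alpha)}$.

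| | Policy updates | Critic weights | Conclusion |
|---|---|---|---|
| Williams and Baird [1993] | greedy, asynchronous | in $\{0,1\}$ | can cycle |
| Chen et al. [2026] | PMD, all states | fixed | linear convergence |
| **Theorem 3.3** | PMD, all states | in $[\frac{\alpha}{1+\delta},\alpha]$, $\delta\le\delta_\star/100$ | linear convergence |
| **Theorem 4.3** | PMD, all states | in $[\frac{\alpha}{1+\delta},\alpha]$, $C_h\delta_\star\le\delta\le1$ | can cycle |

Section 2 fixes notation. Sections 3 and 4 state the convergence result and the counterexample, and Section 5 lists open questions. Proofs are in the appendices.

## 2 Problem Setting and Preliminaries

### 2.1 Regularized MDPs

We use the setting of Chen et al. [2026], omitting the subscript $\tau$. The MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ is finite, with $r\in[0,1]$ and $\gamma\in(0,1)$. Write $H=(1-\gamma)^{-1}$ and let $\mathcal P(\mathcal A)$ be the probability simplex.

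**Assumption 2.1** (Mirror map and initialization). The function $h$ is proper, closed, convex and essentially smooth, with $[0,1]^{|\mathcal A|}\subseteq\operatorname{dom}h$. Each $\pi_0(\cdot|s)$ lies in $\mathcal P(\mathcal A)\cap\operatorname{int}\operatorname{dom}h$.

This assumption holds throughout. For $\tau>0$, define
$$\mathcal F^\pi Q(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)\big[\langle\pi(\cdot|s'),Q(s',\cdot)\rangle-\tau h(\pi(\cdot|s'))\big].$$
This operator is a monotone $\gamma$-contraction. Its fixed point is $Q^\pi$, and $V^\pi(s)=\langle\pi(\cdot|s),Q^\pi(s,\cdot)\rangle-\tau h(\pi(\cdot|s))$. Fix an optimal policy $\pi^*$ with values $Q^*,V^*$. For a function $f$ on $\mathcal S$, write $f(\mu)$ for its mean under $\mu$.

### 2.2 TD–PMD with time-varying weights

Let $D^p_\pi(s)=D_h(p\,\|\,\pi(\cdot|s))$ be the Bregman divergence of $h$. Given $\eta>0$ and a finite $Q^0$, the iteration is
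$$
\begin{aligned}
\pi_{k+1}(\cdot|s)&\in\arg\max_{p\in\mathcal P(\mathcal A)}\big\{\langle p,Q^k(s,\cdot)\rangle-\tau h(p)-\eta^{-1}D^p_{\pi_k}(s)\big\},\\
V^k(s)&=\langle\pi_{k+1}(\cdot|s),Q^k(s,\cdot)\rangle-\tau h(\pi_{k+1}(\cdot|s)),\\
Q^{k+1}&=Q^k+W_k(Y^k-Q^k),\qquad Y^k=r+\gamma PV^k=\mathcal F^{\pi_{k+1}}Q^k.
\end{aligned}\tag{1}
$$
The diagonal matrices $W_k$ may depend on the iterates in any way, subject to
$$(1+\delta)^{-1}W\le W_k\le W.\tag{2}$$
Here $W$ is a fixed diagonal matrix with smallest entry $\underline w>0$ and largest entry $\overline w\le1$. The algorithm of Chen et al. is the case $\delta=0$.

**Lemma 2.1** (Three-point inequality [Lan, 2023; Chen et al., 2026]). The policies in (1) remain in $\operatorname{int}\operatorname{dom}h$, and every $p\in\mathcal P(\mathcal A)$ satisfies
$$V^k(s)-\langle p,Q^k(s,\cdot)\rangle+\tau h(p)\ge(\eta^{-1}+\tau)D^p_{\pi_{k+1}}(s)-\eta^{-1}D^p_{\pi_k}(s).$$

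For comparison, let $Z_k=[Q^k-\mathcal F^{\pi_k}Q^k]_+$ be the Bellman violation. The calculation in Chen et al. [2026, Lemma 3.1] gives
$$Z_{k+1}\le(I-W_k+\gamma P^{\pi_{k+1}}W_k)Z_k,\tag{3}$$
where $P^\pi$ is the state–action transition matrix. Thus $\|WZ_k\|_\infty$ contracts if $(1+\delta)\gamma<1$. The next section goes beyond this range.

## 3 Linear Convergence under Fluctuating Weights

Set $\Lambda=\log(1+\overline w/\underline w)$. In this section we assume (2) with
$$\delta\le\max\left\{\frac{1-\gamma}{4},\ \frac1{100}\sqrt{\frac{(1-\gamma)(1-\overline w)}{\Lambda}}\right\}.\tag{4}$$

The Bellman violation controls how far the critic can fall in one step. We instead control the *window deficits* of a sequence $q=(q_k)$,
$$S_{t,n}(q)=\sum_{j=1}^n(q_t-q_{t+j})=\sum_{i\ge t}(t+n-i)_+(q_i-q_{i+1}),\tag{5}$$
for all lengths $n\ge0$ at once. The first lemma shows that the actor cannot increase them. It uses the fact that $\eta$ is constant.

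**Lemma 3.1** (Deficits through the actor). For all $t,n\ge0$ and all $(s,a)$,
$$S_{t,n}(Y(s,a))\le\gamma\max_{s',a'}S_{t,n}(Q(s',a')).$$

The second lemma is the main estimate. Measured against a suitable gauge $\psi$, deficits grow through the critic by only a factor $1+O(1-\gamma)$, even when $\delta\gg1-\gamma$. Put
$$z_n=\frac{n(n+1)}2,\qquad \varrho=1-\frac{\underline w(1-\gamma)}{150}.$$

**Lemma 3.2** (Deficits through the critic). There is a nondecreasing $\psi$, with $z_n/2\le\psi(n)\le z_n$ for all $n\ge0$, that has the following property. Let $w\in[\underline w,\overline w]$ and
$$q_{k+1}=q_k+w_k(y_k-q_k),\qquad w/(1+\delta)\le w_k\le w.$$
Fix $t\ge0$, $n\ge1$ and $L\ge0$. Suppose $S_{t',m}(y)\le L\varrho^{t'}\psi(m)$ whenever $t',m\ge0$ and $t'+m<t+n$. Then
$$S_{t,n}(q)\le\Big[2w(q_0-y_0)_++\big(1+\tfrac34(1-\gamma)\big)L\Big]\varrho^t\psi(n).$$

Define $\rho=\max\{\varrho,(1+\eta\tau)^{-1}\}$ and
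$$M=8H\big\|W[Q^0-Y^0]_+\big\|_\infty,\qquad C_0=\|Q^*-Q^0\|_\infty+\frac M{1-\varrho}+(\eta^{-1}+\tau)\max_sD^{\pi^*}_{\pi_0}(s).$$

**Theorem 3.3** (Value convergence). Under (2) and (4), for every $\eta,\tau>0$, every finite $Q^0$ and every $k\ge0$,
$$\|V^*-V^{\pi_{k+1}}\|_\infty\le\frac{3\,(C_0+121Mk)}{\underline w(1-\gamma)}\,\rho^k.$$

**The rate.** For fixed weights, the best contraction factor in Chen et al. [2026] is $1-\underline w\min\{1-\gamma,\eta\tau/(1+\eta\tau)\}$. Our $1-\rho$ is at least $1/150$ of the corresponding quantity, so the fluctuations cost at most a constant factor in the rate. We have not optimized constants.

**Changing behavior policies.** Let $W_k=\alpha\operatorname{diag}(\sigma_k)$, where $\sigma_k$ is the stationary state–action distribution of the behavior policy at iteration $k$. Theorem 3.3 applies whenever these matrices satisfy (2) and (4). In particular, the behavior policy may depend on the current target policy.

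## 4 Periodic Trajectories above the Threshold

Let $\mathcal M_N$ be the MDP with states $\mathbb Z/N\mathbb Z$, actions $\{0,1\}$ and rewards $r(s,a)=a$, in which both actions lead from $s$ to $s+1$. In this section $h$ is strongly convex on the simplex, and $\phi(p)=h(1-p,p)$. Write $p_k(s)=\pi_k(1|s)$. For probabilities in $(0,1)$, the policy update is equivalent to its first-order condition
$$(1+\eta\tau)\phi'(p_{k+1}(s))-\phi'(p_k(s))=\eta\,[Q^k(s,1)-Q^k(s,0)].\tag{6}$$

**A limiting example.** The mechanism is easiest to see for negative entropy in the limit $\tau\to0$ with $\eta\tau=1$, using weights in $\{0,1\}$. The score $x_k=\tau\phi'(p_k)$ obeys $x_{k+1}=\frac12[x_k+Q^k(\cdot,1)-Q^k(\cdot,0)]$, and action 1 is chosen when the score is positive. For $N=5$ and $\gamma=0.9$, the following trajectory repeats forever.

| $k+2s\bmod5$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
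| $Q^k(s,0),\ Q^k(s,1)$ | 9, 1 | 0, 1 | 0, 1 | 9, 10 | 9, 10 |
| $31\,x_{k+1}(s)$ | −113 | −41 | −5 | 13 | 22 |
| $V^k(s)$ | 9 | 0 | 0 | 10 | 10 |
| actions updated | both | none | both | none | 1 only |

The better action learns of a fall in value first. The actor then prefers the worse action long enough to recreate that fall. The construction below achieves this with nearly constant weights.

**Traveling waves.** Fix a rational $w\in(0,1)$, an integer $N\ge16$ and an irrational $\theta_0$. Put $\omega=w/N$ and define the phase
$$\theta(s,k)=\theta_0+s/N+k\omega\ \in\ \mathbb T=\mathbb R/\mathbb Z.$$
The phases form a finite set $\mathcal G$ containing neither $0$ nor $1/2$. Write $\nabla f(\theta)=f(\theta+\omega)-f(\theta)$. We call $I_+=[\frac18,\frac38]$ and $I_-=[\frac58,\frac78]$ the *plateaus*, and the two open arcs between them the *ramps*.

For $K\ge1$, a *$K$-wave* is a pair of functions $p:\mathbb T\to(0,1)$ and $\Delta:\mathbb T\to\mathbb R$ such that, with $J=p\Delta-\tau\phi(p)$:

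- **(a)** $(1+\eta\tau)\phi'(p(\theta))-\phi'(p(\theta-\omega))=\eta\Delta(\theta)$ for all $\theta$.
- **(b)** There are $p_\pm\in[0,1]$ with $p_+-p_-\ge\frac12$ such that, on $I_\pm$, we have $\Delta=1$, $|J-p_\pm|\le10^{-3}$, and $J$ is $10^{-3}$-Lipschitz.
- **(c)** On $\mathcal G$, we have $|\Delta|,|J|\le K$ and $|\nabla\Delta|,|\nabla J|\le K\omega$.

**Lemma 4.1** (Existence of waves). There are constants $K,c,\tau_h>0$, depending only on $h$, for which the following statements hold for all $w,N,\theta_0$ as above.

1. For each $\tau\in(0,\tau_h]$, a $K$-wave exists for some $\eta\in[c\omega,2c\omega]$.
2. If $h$ is negative entropy, then for all sufficiently small $\tau$ a $K$-wave exists with $\eta\tau=e^\omega-1$. Its functions $\Delta$ and $\chi=\tau\phi'(p)$ do not depend on $\tau$, and $\chi$ has no zero on $\mathcal G$.

**Lemma 4.2** (Realization by nearly constant weights). Let $\delta\in(0,1]$ and $\sigma=\sqrt{H(1-w)}$. Suppose
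$$\sigma\ge50,\qquad 200\,\sigma\le N\le\frac{\delta H}{5000K}.\tag{7}$$
For every $K$-wave there are periodic weights with $|w_k(s,a)/w-1|\le\delta/5$ and a periodic trajectory of (1) on $\mathcal M_N$ with
$$p_k(s)=p(\theta(s,k-1)),\qquad Q^k(s,1)-Q^k(s,0)=\Delta(\theta(s,k)).$$

Recall that $\delta_\star=(1-\gamma)+\sqrt{(1-\gamma)(1-\alpha)}$. Constants hidden in $\asymp$ depend only on $h$.

**Theorem 4.3** (Nonconvergence). There is a constant $C_h$, depending only on $h$, with the following property. Let $\alpha\in(0,1]$, $C_h\delta_\star\le\delta\le1$ and $\tau\in(0,\tau_h]$. Then there are
$$N\asymp\frac\delta{1-\gamma},\qquad\eta\asymp\frac{\alpha(1-\gamma)}\delta,$$
periodic weights in $[\alpha/(1+\delta),\alpha]$, and an admissible initialization for which (1) on $\mathcal M_N$ is periodic and, for uniform $\mu$,
$$V^*(\mu)-V^{\pi_k}(\mu)\ge\frac1{10(1-\gamma)}\qquad\text{for all }k\ge0.\tag{8}$$
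For negative entropy, another choice of $(\eta,\tau)$ and of periodic weights in the same interval gives a periodic trajectory that satisfies (8) and attracts an open set of initializations at a geometric rate.

Let $\delta_{\max}$ be the supremum of the $\delta\in[0,1]$ for which $V^{\pi_k}\to V^*$ on all two-action MDPs with discount $\gamma$, for all $\eta,\tau>0$, all admissible initializations and all weights in $[\alpha/(1+\delta),\alpha]$. Taking $W=\alpha I$ in Theorem 3.3, so that $\Lambda=\log2$, and combining it with Theorem 4.3 gives the threshold.

**Corollary 4.4** (Sharp tolerance). For every strongly convex mirror map on two actions, every $\gamma\in(0,1)$ and every $\alpha\in(0,1]$,
$$\delta_\star/100\ \le\ \delta_{\max}\ \le\ C_h\,\delta_\star.$$

**Origin of the square root.** Heuristically, a wave spanning $N$ states loses a fraction $1-\gamma$ of its amplitude to discounting as it passes one state. It loses a further fraction of order $(1-\alpha)/N^2$ to smoothing by the critic. Fluctuating weights can restore order $\delta/N$. Minimizing $N(1-\gamma)+(1-\alpha)/N$ over $N\ge1$ gives order $\delta_\star$.

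**Role of the initialization.** If $Z_0=0$, then (3) gives $Z_k=0$ for all $k$, and the critic is nondecreasing. Steps 2 and 3 of Appendix A.3, with $M=0$, then give convergence for any weights in $(0,1]$ bounded away from zero. What fails above the threshold is the freedom to initialize the critic arbitrarily.

## 5 Conclusion and Future Directions

The fixed-weight theorem of Chen et al. extends to fluctuations of order $(1-\gamma)+\sqrt{(1-\gamma)(1-\alpha)}$ around $\alpha I$, and no further. Around a general $W$, our sufficient condition contains a factor $\Lambda^{-1/2}$, and we do not know whether it is necessary. Our counterexample uses a prescribed periodic schedule. We do not address whether on-policy visitation frequencies can cause failure at the same threshold, or how sampling noise affects it.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Apply Lemma 2.1 with $p=\pi_{t+1}(\cdot|s)$, discard $\tau D^p_{\pi_{k+1}}(s)\ge0$, and sum over $k=t+1,\dots,t+n$. The divergences telescope and $D^p_{\pi_{t+1}}(s)=0$, so
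$$\sum_{k=t+1}^{t+n}V^k(s)\ge\sum_{k=t+1}^{t+n}\big[\langle p,Q^k(s,\cdot)\rangle-\tau h(p)\big].$$
Since $V^t(s)=\langle p,Q^t(s,\cdot)\rangle-\tau h(p)$, this gives $S_{t,n}(V(s))\le\sum_ap(a)S_{t,n}(Q(s,a))$. The claim follows from $Y^k=r+\gamma PV^k$. ∎

### A.2 Proof of Lemma 3.2

We write a deficit of $q$ as an average of deficits of $y$ over random windows, plus an excess caused by the fluctuation. Concavity of the gauge then pays for the excess. Two earlier ideas motivate this argument: the square-root smoothing effect of averaged iterations [Baillon and Bruck, 1996; Cominetti et al., 2014], and the use of concave moduli in elliptic regularity [Ishii and Lions, 1990]. No result of those papers is needed.

**Step 1: The gauge.** Let $A=1+8\delta H$ and
$$u(m)=\max\Big\{\frac12,\ 1-\frac{\log(1+\overline wm/A)}{2\Lambda}\Big\},\qquad\psi(n)=\sum_{m=1}^nm\,u(m).$$
On $[0,\infty)$, $u$ is nonincreasing with values in $[\frac12,1]$. Hence $\psi$ is nondecreasing and $z_n/2\le\psi(n)\le z_n$. For $0<m<A/w$ the logarithm is less than $\Lambda$, so
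$$-u'(m)=\frac1{2\Lambda(A/\overline w+m)}\ge\frac w{4\Lambda A}.\tag{9}$$

Put $v=w/(1+\delta)$. Condition (4) gives $\delta\le\frac14$, so $v\ge\frac45w$. For $c\in(0,1]$, let $f_c(m)=\sum_{i=1}^m(1-(1-c)^i)$, with $f_c(m)=0$ for $m\le0$. For $m\ge1$,
$$f_c(m)\le\min\{m,cz_m\},\qquad f_w(m)\le(1+\delta)f_v(m),\qquad\sum_{i<m}f_c(i)+\frac{f_c(m)}c=z_m.\tag{10}$$
The first two relations hold termwise, because $1-(1-c)^i$ is at most $\min\{1,ci\}$, is concave in $c$, and vanishes at $c=0$. The third follows by induction from $f_c(m+1)=c(m+1)+(1-c)f_c(m)$.

**Step 2: Random windows.** Extend the sequences by $y_i=y_0$ and $w_i=w$ for $i<0$. Put $d_i=y_i-y_{i+1}$ and $b=t-1$. We have
$$q_k-q_{k+1}=w_k(q_k-y_k),\qquad q_{k+1}-y_{k+1}=(1-w_k)(q_k-y_k)+d_k.$$
Unrolling the second identity and using (5) yields
$$S_{t,n}(q)=\varphi(-1)(q_0-y_0)+\sum_{i\in\mathbb Z}\varphi(i)d_i,\tag{11}$$
where
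$$\varphi(i)=\sum_{k\ge\max\{t,i+1\}}(t+n-k)_+\,w_k\prod_{i<j<k}(1-w_j).$$
For $i\ge b$, summation by parts gives $\varphi(i)=\sum_{k=i+1}^{b+n}\big[1-\prod_{j=i+1}^k(1-w_j)\big]$. Therefore
$$f_v(b+n-i)\le\varphi(i)\le f_w(b+n-i)\qquad(i\ge b).$$
For $i\le b$, we have $\varphi(i)=\Pi(i)\varphi(b)$ with $\Pi(i)=\prod_{j=i+1}^b(1-w_j)$. In particular,
$$0\le\varphi(-1)\le(1-v)^twz_n\le2w\varrho^t\psi(n).\tag{12}$$

Define $\varphi_0(i)=f_v(b+n-i)$ for $i\ge b$ and $\varphi_0(i)=\Pi(i)f_v(n)$ for $i\le b$. Then $\varphi_1=\varphi-\varphi_0$ is nonnegative and vanishes for $i\ge b+n$. Since $\sum_{i\le b}\Pi(i)\le1/v$, the identity in (10) gives $\sum_i\varphi_0(i)\le z_n$ and
$$\sum_i\varphi_1(i)\le\sum_{m<n}(f_w-f_v)(m)+\frac{(f_w-f_v)(n)}v=\frac{\delta f_w(n)}w.\tag{13}$$

Let $G\ge0$ and $B\le b$ be independent integer random variables with
$$\Pr(G=m)=v(1-v)^m,\qquad\Pr(B\le i)=\frac{\Pi(i)f_v(n)}{f_v(b+n-i)}\quad(i\le b).$$
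The second formula defines a distribution function: it is nondecreasing, equals 1 at $b$, and tends to 0 at $-\infty$. Put $T=(b+n-G-B)_+$. Because $\mathbb E(m-G)_+=f_v(m)$, every integer $i$ satisfies
$$\mathbb E\big[\mathbf 1_{\{B\le i\}}(B+T-i)_+\big]=\Pr(B\le i)\,f_v(b+n-i)=\varphi_0(i).$$
Summing over $i$, with and without the factor $d_i$, gives
$$\sum_i\varphi_0(i)d_i=\mathbb E\,S_{B,T}(y),\qquad\mathbb E\,z_T\le z_n.\tag{14}$$

We always have $B+T\le b+n<t+n$. The hypothesis thus gives $S_{B,T}(y)\le L\varrho^B\psi(T)$. This also holds when $B<0$, since then $S_{B,T}(y)=S_{0,(B+T)_+}(y)$. Similarly, $d_i=S_{i,1}(y)\le L\varrho^i$ for $i<b+n$. Hence
$$\sum_i\varphi(i)d_i\le L\varrho^b\Big\{\mathbb E[\varrho^{B-b}\psi(T)]+\sum_i\varrho^{i-b}\varphi_1(i)\Big\}.\tag{15}$$

**Step 3: Concavity pays for the excess.** We claim that
$$\mathbb E\,\psi(T)+\frac{\delta f_w(n)}w\le\Big(1+\frac1{2H}\Big)\psi(n).\tag{16}$$
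Let $\Gamma(m)=\psi(n)+u(n)(z_m-z_n)-\psi(m)$. Since $u$ is nonincreasing, $\Gamma\ge0$. For $m\ge n$, it equals $\sum_{i=n+1}^mi\,(u(n)-u(i))$ and is nondecreasing. By (14),
$$\mathbb E\,\psi(T)\le\psi(n)-\mathbb E\,\Gamma(T).$$

If $\delta H\le\frac14$, then $\delta f_w(n)/w\le\delta z_n\le\psi(n)/(2H)$. If $nw\ge8\delta H$, then $\delta f_w(n)/w\le\delta n/w\le n^2/(8H)\le\psi(n)/(2H)$. In either case (16) follows.

In the remaining case, $A\le12\delta H$ and $nw<A-1$. Moreover, (4) gives $\delta^2\le(1-\overline w)/(10^4\Lambda H)$, so $\delta\le1/80$. Put $j=\lfloor1/w\rfloor$. From $1/(j+1)<w\le1/j$ we obtain
$$j(j+1)\ge\frac1{2w^2},\qquad(1-w)^j\le\frac12,\qquad(1-w)^{j-1}\ge\frac1e.$$
Since $n+j\le A/w$, inequality (9) gives
$$\Gamma(n+j)\ge\frac w{4\Lambda A}\sum_{i=1}^ji(n+i)\ge\frac w{4\Lambda A}\cdot\frac{j(j+1)(n+2j)}6\ge\frac{n+2j}{48\Lambda Aw}.$$
The independent events $\{G\le j-1\}$ and $\{B\le b-2j+1\}$ together imply $T\ge n+j$. By (10) and the concavity used to prove it,
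$$\Pr(G\le j-1)=1-(1-v)^j\ge\frac1{2(1+\delta)},$$
$$\Pr(B\le b-2j+1)\ge\frac{(1-w)^{2j-1}f_v(n)}{n+2j}\ge\frac{(1-w)f_w(n)}{e^2(1+\delta)(n+2j)}.$$
As $96e^2(1+\delta)^2\le800$, multiplying the last three bounds gives
$$\mathbb E\,\Gamma(T)\ge\frac{1-w}{800\Lambda A}\cdot\frac{f_w(n)}w\ge\frac{1-\overline w}{9600\,\Lambda H\delta}\cdot\frac{f_w(n)}w\ge\frac{\delta f_w(n)}w.$$
This proves (16).

**Step 4: The geometric factors.** It remains to bound the effect of the powers of $\varrho$ inside the braces of (15). For $m\ge1$,
$$
\begin{aligned}
\mathbb E[z_T\mathbf 1_{\{B\le b-m\}}]&=\sum_{i\le b-m}\varphi_0(i)+\Pr(B\le b-m)\sum_{i<n+m}f_v(i)\\
&\le\varphi_0(b-m)\,(1/v+n+m)\le(1-v)^m(3+vm)\,z_n.
\end{aligned}
$$
Here we used the monotonicity of $f_v$ and $f_v(n)\le\min\{n,vz_n\}$. Also, $\varphi_1(b-m)\le(1-v)^m\delta vz_n$, while $\varrho^{i-b}\le1$ for $i\ge b$.

Now use $\varrho^{-m}-1=(1-\varrho)\sum_{i=1}^m\varrho^{-i}$ and $(1-v)/\varrho\le1-v/2$. The expression in braces exceeds $\mathbb E\psi(T)+\sum_i\varphi_1(i)$ by at most
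$$(1-\varrho)z_n\sum_{m\ge1}(1-v/2)^m\big(3+\tfrac54vm\big)\le\frac{11(1-\varrho)z_n}v\le\frac{\psi(n)}{5H}.$$
By (13) and (16), it is therefore at most
$$\Big(1+\frac7{10H}\Big)\psi(n)\le\varrho\Big(1+\frac3{4H}\Big)\psi(n).$$
Substituting this bound and (12) into (11) proves the lemma. ∎

### A.3 Proof of Theorem 3.3

**Step 1: Decay of deficits.** We show by induction on $t+n$ that $S_{t,n}(Q(s,a))\le M\varrho^t\psi(n)$ for all $(s,a)$. The case $n=0$ is trivial. Otherwise, the induction hypothesis and Lemma 3.1 allow us to apply Lemma 3.2 to each coordinate with $L=\gamma M$. The resulting coefficient is at most
$$\tfrac14(1-\gamma)M+\gamma\big(1+\tfrac34(1-\gamma)\big)M\le M,$$
which closes the induction. Taking $n=1$ gives
$$W_k(Q^k-Y^k)=Q^k-Q^{k+1}\le M\varrho^k\mathbf 1.\tag{17}$$

**Step 2: Comparison with a fixed scalar weight.** Every weight is at least $v_0=\frac45\underline w$. Put $c_k=M\varrho^k/(1-\varrho)$. By (17), $Q^k-Y^k\le(1-\gamma)c_k\mathbf 1$, that is,
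$$Q^k-c_k\mathbf 1\le\mathcal F^{\pi_{k+1}}(Q^k-c_k\mathbf 1).$$
Iterating the operator gives $Q^k-c_k\mathbf 1\le Q^{\pi_{k+1}}$. Consequently,
$$e_k:=Q^*-Q^k+c_k\mathbf 1\ge0,\qquad g_k:=V^*-V^k+c_k\mathbf 1\ge V^*-V^{\pi_{k+1}}\ge0.$$
Next,
$$e_k-e_{k+1}=W_k(Y^k-Q^k)+M\varrho^k\mathbf 1\ge v_0(Y^k-Q^k).$$
Where $Y^k\ge Q^k$, this follows from the lower bound on the weights. Elsewhere, the left side is nonnegative by (17). Since $Y^k-Q^k=e_k-\gamma Pg_k-(1-\gamma)c_k\mathbf 1$, we obtain
$$e_{k+1}\le(1-v_0)e_k+v_0\gamma Pg_k+120M\varrho^k\mathbf 1.\tag{18}$$

**Step 3: Potential recursion.** We use the auxiliary distribution of Chen et al. [2026]. Let $P^*$ be the state transition matrix of $\pi^*$, let $\mu$ be any state distribution, and put
$$\xi=\frac{1+\gamma}2,\qquad\nu^\top=\Big(1-\frac\gamma\xi\Big)\sum_{t\ge0}\Big(\frac\gamma\xi\Big)^t\mu^\top(P^*)^t.$$
The series shows that $\gamma\nu^\top P^*\le\xi\nu^\top$ and $\mu\le2\xi H\nu$. Let $E_k=\sum_{s,a}\nu(s)\pi^*(a|s)e_k(s,a)$ and $D_k=D^{\pi^*}_{\pi_k}(\nu)$. Averaging (18), and applying Lemma 2.1 with $p=\pi^*(\cdot|s)$, gives
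$$E_{k+1}\le(1-v_0)E_k+v_0\xi\,g_k(\nu)+120M\varrho^k,$$
$$g_k(\nu)+(\eta^{-1}+\tau)D_{k+1}\le E_k+\eta^{-1}D_k.$$
Thus $\mathcal L_k=E_k+v_0\xi(\eta^{-1}+\tau)D_k$ satisfies
$$\mathcal L_{k+1}\le(1-v_0(1-\xi))E_k+v_0\xi\eta^{-1}D_k+120M\varrho^k\le\rho\mathcal L_k+120M\rho^k.$$
Since $\mathcal L_0\le C_0$ and $\rho\ge149/150$, we have $\mathcal L_k\le(C_0+121Mk)\rho^k$. Finally,
$$V^*(\mu)-V^{\pi_{k+1}}(\mu)\le2\xi H\,g_k(\nu)\le2\xi H(E_k+\eta^{-1}D_k)\le\frac{2H}{v_0}\mathcal L_k.$$
Letting $\mu$ range over point masses completes the proof. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

**Step 1: A common formula.** Let $F:\mathbb T\to\mathbb R$ be smooth, with $F'=1$ within distance $1/16$ of the plateaus. For $\lambda\in(0,1]$, set
$$\chi=1-e^{-\lambda F},\qquad\eta=\frac{e^{\lambda\omega}-1}\tau,\qquad p=(\phi')^{-1}(\chi/\tau),$$
$$\Delta(\theta)=\chi(\theta)+\frac{\chi(\theta)-\chi(\theta-\omega)}{e^{\lambda\omega}-1}.$$
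Whenever $p$ is well defined, (a) holds by substitution. On the plateaus, $1-\chi(\theta-\omega)=e^{\lambda\omega}(1-\chi(\theta))$, so $\Delta=1$ there.

There is a constant $K_F$, depending only on $F$, with $|\chi|,|\chi'|,|\chi''|\le K_F\lambda$. Since $e^{\lambda\omega}-1\ge\lambda\omega$,
$$|\Delta|,\ |\Delta'|\le2K_F.\tag{19}$$

**Step 2: General mirror maps.** On $(0,1)$, $\phi'$ is continuous and strictly increasing. By strong convexity, its inverse has a Lipschitz constant $L_\phi$. Take $p_+=\frac34$ and $p_-=\frac14$. For a sufficiently small $c\le10^{-3}/(4L_\phi)$, choose $F$ so that
$$cF(\tfrac14)=\phi'(p_+),\qquad cF(\tfrac34)=\phi'(p_-),\qquad\phi'(\tfrac18)<cF<\phi'(\tfrac78).$$
This is possible because $cF$ is prescribed only on two disjoint arcs, where it has slope $c$. Both $c$ and $F$ depend only on $h$.

Set $\lambda=c\tau$. The function $\chi/\tau$ does not involve $\omega$ and converges to $cF$ in $C^1$ as $\tau\to0$. Hence, for $\tau$ below a constant depending only on $h$, the function $p$ is well defined, takes values in $[\frac18,\frac78]$, and has Lipschitz constant bounded in terms of $h$.

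On $I_\pm$, both the size and the Lipschitz constant of $p-p_\pm$ are then at most $2cL_\phi\le\frac12\cdot10^{-3}$. Since $\phi$ is bounded and Lipschitz on $[\frac18,\frac78]$, the term $\tau\phi(p)$ contributes $O(\tau)$ to both. This proves (b) for small $\tau_h$. Together with (19), the same bounds prove (c). Finally, $\lambda\omega\le1$ gives $c\omega\le\eta\le2c\omega$.

**Step 3: Negative entropy.** Take $\lambda=1$, $p_+=1$ and $p_-=0$. Fix $F$ positive on $(0,\frac12)$ and negative on $(\frac12,1)$, with $F'(0)=F'(\frac12)=0$. Then $\chi$ has no zero on $\mathcal G$, and $p=(1+e^{-\chi/\tau})^{-1}$. Since $\chi$ is bounded away from zero on the plateaus, $J\to p_\pm$ in $C^1(I_\pm)$ as $\tau\to0$. This gives (b).

On the finite set $\mathcal G$, $J$ converges to $J_0=\Delta\mathbf 1_{(0,1/2)}$. By (19), $|\nabla J_0(\theta)|\le2K_F\omega$ unless the arc $(\theta,\theta+\omega)$ contains some $\theta_*\in\{0,\frac12\}$. At such a point $\chi=\chi'=0$, so $|\Delta(\theta_*)|\le K_F\omega/2$. Therefore $|\Delta|\le3K_F\omega$ at both ends of the arc, and $|\nabla J_0(\theta)|\le3K_F\omega$. Thus (c) holds with $K=3K_F+1$ for small $\tau$. Taking the larger $K$ from Steps 2 and 3 finishes the proof. ∎

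### B.2 Proof of Lemma 4.2

**Step 1: A constant-weight solution.** Let $R$ be the continuous function that equals $J$ on the plateaus and is affine on each ramp. Define $R_0$ in the same way from the constants $p_\pm$. By (b), $R-R_0$ is $0.008$-Lipschitz, $|R|\le2$, and $R$ is 5-Lipschitz.

Let $\ell,G_1,G_2,\ldots$ be independent positive integer random variables with $\Pr(\ell=m)=(1-\gamma)\gamma^{m-1}$ and $\Pr(G_i=m)=w(1-w)^{m-1}$. Set
$$X=\sum_{i=1}^\ell(1-wG_i),\qquad U(\theta)=\gamma H\,\mathbb E\,R(\theta+X/N).$$
Conditioning on $G_1$ and on whether $\ell=1$ gives $U(\theta)=\gamma\,\mathbb E\,(U+R)(\theta+1/N-\omega G_1)$. Apply this at $\theta+\omega$ and separate the event $G_1=1$ to obtain
$$\nabla U(\theta)=w\big[\gamma(U+R)(\theta+1/N)-U(\theta)\big].\tag{20}$$

**Step 2: The solution is steep on the ramps.** Each summand of $X$ has mean zero, variance $1-w$, and fourth moment $(1-w)(9-9w+w^2)\le9(1-w)$. Since $\mathbb E\ell=H$ and $\mathbb E\,\ell(\ell-1)\le2H^2$,
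$$\mathbb EX=0,\qquad\mathbb EX^2=\sigma^2,\qquad\mathbb EX^4\le9\sigma^2+6\sigma^4\le7\sigma^4.$$
Hölder's inequality gives $\mathbb E|X|\ge\sigma/\sqrt7$. By Cauchy–Schwarz,
$$\frac\sigma{2\sqrt7}\le\mathbb E(\pm X)_+\le1+\sigma\Pr(\pm X\ge1)^{1/2}.$$
As $\sigma\ge50$, both $\Pr(X\ge1)$ and $\Pr(X\le-1)$ are at least $1/36$. Chebyshev's inequality and (7) give $\Pr(|X|>N/16)\le1/144$.

Call $\theta$ *active* if $\theta$ or $\theta+\omega$ lies in a ramp. Consider the rising ramp, so that $\theta\in[-\frac18-\omega,\frac18]$. Put $\kappa=4(p_+-p_-)\ge2$, the slope of $R_0$ there. We use three facts.

- With probability at least $\frac1{36}-\frac1{144}$, the point $\theta+X/N$ lies in $[-\frac18,\frac18-\omega]$, where $\nabla R_0=\kappa\omega$. Indeed, since $\omega\le1/N$, it suffices that $1\le X\le N/16$ when $\theta\le0$, and that $-N/16\le X\le-1$ when $\theta>0$.
- If $|X|\le N/16$, then $\nabla R_0(\theta+X/N)\ge0$, because $R_0$ is nondecreasing on $[-\frac38,\frac38]$.
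- Everywhere, $\nabla R_0\ge-\kappa\omega$.

Hence $\mathbb E\,\nabla R_0(\theta+X/N)\ge\kappa\omega(\frac1{36}-\frac2{144})\ge\omega/36$. On the falling ramp, the same argument applies to $-R_0$. Since $H\ge\sigma^2\ge2500$, we have $\gamma\ge0.999$, and so
$$|\nabla U(\theta)|\ge\gamma H\omega\big(\tfrac1{36}-0.008\big)\ge\frac{Hw}{60N}\ge\frac{83Kw}\delta\qquad\text{for active }\theta.\tag{21}$$

**Step 3: The trajectory and its weights.** Define $\zeta_0=R-J$ and $\zeta_1=R-J+\Delta-1$. Both vanish on the plateaus. On $\mathcal G$, property (c) gives $|\zeta_a|\le7K$ and $|\nabla\zeta_a|\le7Kw$. With $\theta=\theta(s,k)$, set
$$Q^k(s,a)=a+U(\theta)+\zeta_a(\theta),\qquad p_k(s)=p(\theta-\omega).$$
Then $Q^k(s,1)-Q^k(s,0)=\Delta(\theta)$, so (a) is exactly the policy update (6). It follows that $V^k(s)=Q^k(s,0)+J(\theta)=(U+R)(\theta)$. By (20),
$$Y^k(s,a)-Q^k(s,a)=\frac{\nabla U(\theta)}w-\zeta_a(\theta),\qquad Q^{k+1}(s,a)-Q^k(s,a)=\nabla U(\theta)+\nabla\zeta_a(\theta).$$

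If $\theta$ is not active, then $\zeta_a(\theta)=\nabla\zeta_a(\theta)=0$, and the critic update holds with weight $w$. If $\theta$ is active, it holds with
$$w_k(s,a)=w\,\frac{\nabla U(\theta)+\nabla\zeta_a(\theta)}{\nabla U(\theta)-w\zeta_a(\theta)}.$$
By (21), the denominator is nonzero and
$$\Big|\frac{w_k(s,a)}w-1\Big|\le\frac{14K}{83K/\delta-7K}\le\frac\delta5.$$
All these quantities depend on $k$ only through the phase. They are periodic because $\omega$ is rational. ∎

### B.3 Proof of Theorem 4.3

**Step 1: Parameters.** Take $K$ from Lemma 4.1, a rational $w\in[\alpha(1-\delta/4),\alpha(1-\delta/5)]$, and $N=\lfloor\delta H/(5000K)\rfloor$. The condition $\delta\ge C_h\delta_\star$ implies $\delta H\ge C_h$ and $H(1-\alpha)\le(\delta H/C_h)^2$. Since $\delta/5\le1-w\le1-\alpha+\delta/4$, for $C_h\ge1$ we obtain
$$C_h/5\le\sigma^2\le2(\delta H)^2/C_h.$$
Thus (7) holds once $C_h$ is large enough in terms of $K$.

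Lemma 4.1(1) and Lemma 4.2 now give a periodic trajectory with $\eta\asymp\omega\asymp\alpha/(\delta H)$. Its policies have full support, so the initialization is admissible. Its weights lie between
$$\alpha(1-\delta/4)(1-\delta/5)\ge\frac\alpha{1+\delta}\qquad\text{and}\qquad\alpha(1-\delta/5)(1+\delta/5)\le\alpha.$$

**Step 2: The value gap.** The uniform distribution is stationary under every policy, so
$$V^\pi(\mu)=\frac HN\sum_s\big[\pi(1|s)-\tau\phi(\pi(1|s))\big].$$
An optimal policy maximizes each summand. By (b), this maximum is at least $J(\frac14)\ge p_+-10^{-3}$. For every $k$, at least $\lfloor N/4\rfloor\ge0.24N$ states have $\theta(s,k-1)\in I_-$. At those states, the summand for $\pi_k$ is at most $p_-+10^{-3}$. The gap is therefore at least $0.24\cdot0.498\,H>H/10$, which proves (8).

**Step 3: Attraction for negative entropy.** Keep $w$ and $N$, and use the wave of Lemma 4.1(2). The bounds on the weights and on the gap are unchanged. In the coordinates $(Q^k,x_k)$ with $x_k=\tau\phi'(p_k)$, each iteration is a smooth map, and (6) becomes
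$$x_{k+1}=e^{-\omega}x_k+(1-e^{-\omega})[Q^k(\cdot,1)-Q^k(\cdot,0)].$$

Hold the weight schedule fixed and linearize along the periodic trajectory. Consider a perturbation with $\max\{\|\dot Q^k\|_\infty,\|\dot x_k\|_\infty/3\}\le1$. Then $\|\dot x_{k+1}\|_\infty\le2+e^{-\omega}<3$, and
$$\dot V^k(s)=\langle\pi_{k+1}(\cdot|s),\dot Q^k(s,\cdot)\rangle+(\Delta-\chi)\frac{p(1-p)}\tau\,\dot x_{k+1}(s),$$
with the wave functions evaluated at $\theta(s,k)$.

The functions $\Delta$ and $\chi$ do not depend on $\tau$, and $\chi$ has no zero on the finite set $\mathcal G$. Therefore
$$\epsilon_\tau:=\max_{\mathcal G}|\Delta-\chi|\,\frac{p(1-p)}\tau\longrightarrow0\qquad(\tau\to0).$$
All weights lie in $[\alpha/2,1]$, so for small $\tau$,
$$\|\dot Q^{k+1}\|_\infty\le1-\frac{\alpha(1-\gamma)}2+3\epsilon_\tau<1.$$

Each of the finitely many maps in a period thus has derivative of norm less than one at its point of the trajectory. By continuity, they all contract on balls of a common positive radius around these points. Every initialization in the first ball converges geometrically to the periodic trajectory. ∎
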